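# From Stability to Modularity of Quantifier-Free Interpolation in Non-Disjoint Combinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruttomesso, Ghilardi and Ranise proved that strong amalgamation makes quantifier-free interpolation modular for stably infinite theories with disjoint signatures. We determine exactly which theories can be shared without losing this theorem. We consider one-sorted component theories in which the formulae of the shared language have quantifier-free equivalents, as is automatic when the shared theory $T_0$ eliminates quantifiers. All unions of two strongly (sub-)amalgamable components over $T_0$ have quantifier-free interpolation if and only if $T_0$ is stable, in the sense of Shelah, and weakly eliminates imaginaries. Stability alone is necessary and sufficient for interpolation in unions to be always obtainable by extending the two theories conservatively and separately. The positive results come from a combination procedure that needs stability only of the formula exchanged between the two theories. The alternation of the two signatures in the terms of the interpolant is bounded by the Littlestone dimension of that formula, and this bound is attained.

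## 1 Introduction

Interpolation-based verification works modulo unions of theories, so one would like to obtain interpolants for a union from its parts. For disjoint signatures this problem was solved by Bruttomesso, Ghilardi and Ranise [1]. They showed that the union of two stably infinite, *strongly sub-amalgamable* theories is again strongly sub-amalgamable, and hence has quantifier-free interpolation. They also showed that strong sub-amalgamation is needed as soon as a free predicate is present. Theories lacking the property are handled by enriching them one at a time: arrays get a difference function, and Presburger arithmetic gets integer division.

Many theories overlap, however. They speak about the same successor function, the same addition or the same order. The transfer results for this situation add hypotheses on how the components amalgamate the shared structure [5, 9], or concern model-complete components [8] or local extensions [13]. This leaves a basic question: *what may two theories share if the method of [1] is to remain valid?*

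We answer this question for every one-sorted shared theory $T_0$. The answer is expressed by two notions from classification theory: *stability* (which is unrelated to stable infiniteness) and *weak elimination of imaginaries*. Call an extension of $T_0$ a *component* if every formula of the shared language has a quantifier-free equivalent in it. We prove the following (Section 3).

(*a*) Strong sub-amalgamation transfers to all unions of two components over $T_0$ iff $T_0$ is stable and weakly eliminates imaginaries. When this condition fails, some union of strongly sub-amalgamable components lacks even quantifier-free interpolation.

(*b*) $T_0$ is stable iff any two theories sharing $T_0$ can be extended, conservatively and with no new common symbols, so that their union has quantifier-free interpolation.

The combination theorem of [1] is the instance of (*a*) in which $T_0$ is the theory of infinite sets. By (*a*), the theorem remains true when the components share integer offsets, rational linear equations or an algebraically closed field. By (*b*), sharing an infinite linear order is an obstruction that no separate conservative enrichment can remove in general.

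The positive halves are proved one formula at a time. We introduce *rank interpolation*, a counterpart of equality interpolation in which equalities are replaced by stable formulae. We show that strongly sub-amalgamable components have this property when $T_0$ weakly eliminates imaginaries (Section 4). We then give a combination procedure modelled on Littlestone's optimal online learner (Section 5). It applies whenever the shared formula on which the two theories disagree is stable, even if $T_0$ is not. For example, it applies to strongly sub-amalgamable theories sharing linear or real arithmetic, provided that this formula relates the local variables of the two inputs only by equations and congruences.

For components with quantifier elimination, the sufficiency in (*a*) is essentially due to Kruckman, Tran and Walsberg [8]; see Section 4.1. The proofs are collected in Appendix A.

## 2 Formal Preliminaries

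Signatures are one-sorted, $\top$ and $\bot$ count as quantifier-free formulae, and substructures may be empty. The letters $x,y,z,u,w$ denote tuples of variables. The tuples $y$ and $z$ are disjoint from each other and from the remaining ones. We write $N^y$ for the set of tuples from a structure $N$ of the length of $y$, and $\varphi(a,N)$ for the set defined by $\varphi(a,y)$. We use Craig's interpolation theorem, Robinson's joint consistency theorem and other basic model theory as in [7].

**Interpolation and amalgamation.** Let $A,B$ be quantifier-free, with $A\wedge B$ unsatisfiable in $T$. An *interpolant* is a quantifier-free formula $I$, in the variables common to $A$ and $B$, such that $A\vdash_T I$ and $I\wedge B\vdash_T\bot$. The theory $T$ has *quantifier-free interpolation* if every such pair has an interpolant. It is *strongly sub-amalgamable* if any two models with a common substructure $C$ embed into a third model, by embeddings that agree on $C$ and whose images meet only in the image of $C$.

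An extension of a $\Sigma$-theory is *conservative* if it proves no new $\Sigma$-sentences. We call $T$ a *Skolem theory* if for every formula $\varphi(w,z)$ there are finitely many tuples of terms $t_j(w)$ with $\varphi(w,z)\vdash_T\bigvee_j\varphi(w,t_j(w))$. Such a theory is universal and eliminates quantifiers. By iterated Skolemization, every theory has a conservative extension that is a Skolem theory. We need three results from [1].

- **(F1)** Strongly sub-amalgamable theories have quantifier-free interpolation (Theorem 3.2 there).
- **(F2)** If $T$ has quantifier-free interpolation, and still has it after a free unary predicate is added, then $T$ is strongly sub-amalgamable (Theorem 3.5 there).
- **(F3)** Universal theories with quantifier elimination, and so Skolem theories, are strongly sub-amalgamable (Theorems 4.2 and 4.3 there).

**Shared theories and components.** Throughout, $T_0$ is a consistent theory in a signature $\Sigma_0$. Theories $T_1,T_2$ in signatures $\Sigma_1,\Sigma_2$ *share* $T_0$ if both extend $T_0$ and $\Sigma_1\cap\Sigma_2=\Sigma_0$. An extension $T$ of $T_0$ is a *component* if every $\Sigma_0$-formula is $T$-equivalent to a quantifier-free formula with no further free variables. Inside a component we therefore treat $\Sigma_0$-formulae as quantifier-free.

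If $T_0$ eliminates quantifiers, all its extensions are components. This covers Ghilardi's setting [4], where one only assumes that every model of $T_i$ embeds into a model of $T_i\cup T_0$. Indeed, by quantifier elimination and joint consistency, every model of $T_1\cup T_2$ then embeds into a model of $T_1\cup T_2\cup T_0$. So adding $T_0$ affects neither interpolation nor strong sub-amalgamation. When $T_0$ is the theory of infinite sets, Ghilardi's assumption is stable infiniteness.

**Stability, rank and imaginaries.** Let $\psi(x,y,z)$ be a $\Sigma_0$-formula, with $x$ regarded as parameters. A *ladder* of length $n$ consists of tuples $a,b_1,\dots,b_n,c_1,\dots,c_n$ in a model of $T_0$ such that $\psi(a,b_i,c_j)$ holds iff $i<j$. The formula is *stable* if its ladders have bounded length, and $T_0$ is *stable* if all $\Sigma_0$-formulae are. Formulae omitting $y$ or $z$ are stable. Stable formulae are closed under Boolean combinations and under exchanging $y$ with $z$ [11, Ch. 1].

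Fix $N\models T_0$ and $a\in N^x$. The *rank* of a set $X\subseteq N^y$ with respect to $\psi$ is defined as follows:

- $\operatorname{rk}X\ge 0$ iff $X\neq\emptyset$, and $\operatorname{rk}\emptyset=-1$;
- $\operatorname{rk}X\ge n+1$ iff, for some $c\in N^z$, both $X\cap\psi(a,N,c)$ and $X\setminus\psi(a,N,c)$ have rank at least $n$.

Rank is monotone, and a set of rank at least $n$ has a finite subset of rank at least $n$. Let $d(\psi)$ be the supremum of $\operatorname{rk}N^y$ over all $N$ and $a$. This is Shelah's 2-rank, known in learning theory as the *Littlestone dimension* [2, 10].

- **(F4)** $\psi$ is stable iff $d(\psi)$ is finite [12, Ch. II], [6].

Let $\xi(w,y)$ be a $\Sigma_0$-formula, with $x$ among $w$. Unwinding the definition gives a $\Sigma_0$-formula $[\operatorname{rk}\xi<r]$, with free variables among $w$, saying that $\{y:\xi(w,y)\}$ has rank less than $r$. We use the same notation when $\xi$ has further parameters. We call $\xi$ *$r$-small* if $T_0$ proves the universal closure of $[\operatorname{rk}\xi<r]$. Thus the $0$-small formulae are the unsatisfiable ones, and $\top$ is $(d(\psi)+1)$-small when $\psi$ is stable.

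Finally, $T_0$ *weakly eliminates imaginaries* if, for every $N\models T_0$ and every $D\subseteq N^y$ definable with parameters, there is a $\Sigma_0$-formula $\theta(u,y)$ such that $\{e\in N^u:\theta(e,N)=D\}$ is finite and non-empty. The tuple $u$ may be empty.

## 3 Stability and quantifier-free interpolation

Two examples show what can go wrong when symbols are shared.

**Examples.** Let $T_0$ be the theory of dense linear orders without endpoints, and let $T_i$ add that $P_i$ is an initial segment. Each $T_i$ is strongly sub-amalgamable: amalgamate the segments and their complements separately, concatenate them, and embed the result into a dense order. The formulae
$$P_1(y)\wedge\neg P_2(y)\qquad\text{and}\qquad\neg P_1(z)\wedge P_2(z)$$
are satisfiable in $T_1\cup T_2$. Together they entail $y<z$ by $T_1$ and $z<y$ by $T_2$. There are no common variables and no ground atoms, so there is no interpolant.

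Next let $T_0$ describe an equivalence relation with infinitely many classes, all infinite. Let $T_1$ say that $P$ is empty or a class, and let $T_2$ say that $Q$ is a union of classes. Both are strongly sub-amalgamable, because classes can be merged without identifying elements. As before, the unsatisfiable pair $P(y)\wedge Q(y)$, $P(z)\wedge\neg Q(z)$ has no interpolant.

The first $T_0$ is unstable. The second is stable, but does not weakly eliminate imaginaries. Our main theorem says that these are the only obstructions.

**Theorem 3.1.** *The following are equivalent.*

1. *$T_0$ is stable and weakly eliminates imaginaries.*
2. *For all strongly sub-amalgamable components $T_1,T_2$ sharing $T_0$, the union $T_1\cup T_2$ has quantifier-free interpolation.*
3. *For all such $T_1,T_2$, the union $T_1\cup T_2$ is strongly sub-amalgamable.*

A union of components is a component, so the transfer extends to finitely many theories that pairwise share $T_0$.

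When strong sub-amalgamation does not suffice, one can try to enrich the two theories further. Whether this always succeeds depends on stability alone.

**Theorem 3.2.** *The following are equivalent.*

1. *$T_0$ is stable.*
2. *The union of any two Skolem theories sharing $T_0$ has quantifier-free interpolation.*
3. *Any two theories sharing $T_0$ have conservative extensions, again sharing $T_0$, whose union has quantifier-free interpolation.*

**Examples.** The theories of infinite sets, of $(\mathbb Z,0,\mathit{succ},\mathit{pred})$, of $(\mathbb Q,0,1,+,-)$, of algebraically closed fields and of differentially closed fields of characteristic zero eliminate quantifiers. They are also stable and weakly eliminate imaginaries (see [14], in particular §8.4). So the theorem of [1] holds over each of them. Over the equivalence relation above it fails, but Skolemizing both theories restores interpolation. Difference logic, linear integer and real arithmetic, real closed fields and atomless Boolean algebras are unstable, so over them all the conditions of both theorems fail.

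### 3.1 Failure of modularity

The negative halves of the two theorems rest on the following results. The first turns any unstable formula into a counterexample, using one axiom on each side.

**Theorem 3.3.** *Let $\psi(x,y,z)$ be an unstable $\Sigma_0$-formula. Using new predicates, let $T_1$ and $T_2$ extend $T_0$ by the universal closures of*
$$R_1(x,y)\wedge S_1(x,z)\to\psi\qquad\text{and}\qquad R_2(x,y)\wedge S_2(x,z)\to\neg\psi,$$
*respectively. Let $T_1',T_2'$ be conservative extensions of $T_1,T_2$ that share $T_0$. Then the unsatisfiable pair*
$$R_1(x,y)\wedge R_2(x,y),\qquad S_1(x,z)\wedge S_2(x,z)$$
*has no interpolant in $T_1'\cup T_2'$.*

*Moreover, $T_1,T_2$ have completions $T_1^*,T_2^*$ such that the same conclusion holds for all consistent extensions $T_1',T_2'$ of $T_1^*,T_2^*$ that share $T_0$.*

The last sentence shows that weakening the notion of conservativity would not help.

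**Proposition 3.4.** *If $T_0$ does not weakly eliminate imaginaries, there are strongly sub-amalgamable components sharing $T_0$ whose union lacks quantifier-free interpolation. They can be chosen to be two copies of one theory.*

## 4 Rank interpolation and strong amalgamation

In [1], strong sub-amalgamation is used through its syntactic equivalent, *equality interpolation*: if two formulae force an equality between their local variables, then some local variable equals one of finitely many common terms. Over a shared theory, the formulae may instead force a point to lie on a curve, and then no local variable need equal a common term. We ask only that the local tuple lie in one of finitely many sets of small rank, defined from common terms.

**Definition 4.1.** A component $T$ is *rank interpolating* if it has quantifier-free interpolation and satisfies the following condition.

Let rank be taken with respect to any $\Sigma_0$-formula $\psi(x,y,z)$, let $x$ be among $w$, and let $r\ge0$. Let $\alpha(w,y)$ and $\beta(w,z)$ be quantifier-free, and let $\chi(w,y,z)$ be a stable $\Sigma_0$-formula such that
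$$\alpha\wedge\beta\vdash_T\chi\qquad\text{and}\qquad\beta\vdash_T[\operatorname{rk}\chi<r].\tag{1}$$
Then there are a tuple of terms $v(w)$ and $r$-small $\Sigma_0$-formulae $\xi_1(w,u,y),\dots,\xi_m(w,u,y)$ such that
$$\alpha\wedge\beta\vdash_T\bigvee_{j=1}^m\xi_j(w,v(w),y).\tag{2}$$

For instance, let $T_0$ be the theory of infinite sets, let $\psi$ and $\chi$ be the equation $y=z$ between single variables, and let $r=1$. A $1$-small formula has at most one solution, which must be among its parameters. So (2) becomes equality interpolation for one pair of variables.

Strong sub-amalgamation mentions no shared symbol except equality. Nevertheless, it controls all stable formulae.

**Theorem 4.2.** *A component $T$ is rank interpolating in each of the following cases:*

1. *$T$ is strongly sub-amalgamable and $T_0$ weakly eliminates imaginaries;*
2. *$T$ is a Skolem theory.*

The theorem does not assume that $T_0$ is stable.

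### 4.1 A comparison with the interpolative fusions of [8]

Kruckman, Tran and Walsberg study the model companion of a union of model-complete theories over a common reduct. Suppose that the reduct is stable and weakly eliminates imaginaries. They show that its forking independence can be realized in every expansion, over algebraically closed sets [8, Proposition 2.14]. They deduce that, if the companion exists, the type of an algebraically closed set is determined by its types in the separate languages [8, Theorem 1.3]. They also give an example where this fails without weak elimination of imaginaries.

For components with quantifier elimination, this is in substance the sufficiency part of Theorem 3.1. Lemma A.2 below is a local, quantifier-free counterpart of their Proposition 2.14.

Our results go further in three respects. First, the components need not be model-complete or have model companions; as in [1], strong sub-amalgamation is enough. Second, stability is required of one formula only, which gives a procedure and a sharp bound that also apply over unstable theories. Third, the two hypotheses on $T_0$ are proved necessary for *every* $T_0$.

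## 5 An interpolation algorithm for non-disjoint combinations

Let $T_1,T_2$ be components sharing $T_0$, and put $T=T_1\cup T_2$.

### 5.1 Interfaces

A *purified pair* consists of formulae
$$A=A_1(x,y)\wedge A_2(x,y),\qquad B=B_1(x,z)\wedge B_2(x,z),$$
where $A_i,B_i$ are quantifier-free $\Sigma_i$-formulae. All of $x$ counts as common.

It is enough to interpolate purified pairs. Given two arbitrary quantifier-free formulae with common variables $x$, put them in disjunctive normal form and name subterms by fresh local variables. If $I_{kl}$ interpolates the $k$-th disjunct of the first formula and the $l$-th disjunct of the second, then $\bigvee_k\bigwedge_l I_{kl}$ interpolates the original pair.

An *interface* for a purified pair is a $\Sigma_0$-formula $\psi(x,y,z)$ such that
$$A_1\wedge B_1\vdash_{T_1}\psi\qquad\text{and}\qquad A_2\wedge B_2\vdash_{T_2}\neg\psi.$$
By Craig's theorem and compactness, every $T$-unsatisfiable purified pair has an interface. An interface separates the two theories but mixes $y$ with $z$. An interpolant must do the opposite.

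We measure how much an interpolant mixes the theories as follows. Variables have *level* $0$. If $t$ is a $\Sigma_1$-term or a $\Sigma_2$-term, and the terms $s$ have level at most $k$, then $t(s)$ has level at most $k+1$. A formula has *depth* at most $k$ if it is a Boolean combination of formulae $\varphi(s)$, where $\varphi$ is a quantifier-free $\Sigma_1$- or $\Sigma_2$-formula and the terms $s$ have level at most $k$.

### 5.2 Interpolation by descending rank

Assume that $T_1,T_2$ are rank interpolating. Fix a purified pair with a stable interface $\psi$, and take ranks with respect to $\psi$. Write $\psi_1=\psi$ and $\psi_2=\neg\psi$.

The procedure $\mathsf{Int}(\xi,r)$ receives an $r$-small formula $\xi(w,y)$, which records what is currently known about $y$. It returns a quantifier-free formula in $w$. We put $\mathsf{Int}(\xi,0)=\bot$. To compute $\mathsf{Int}(\xi,r+1)$, perform the following steps for $i=1,2$.

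**Split$_i$.** Put $\lambda_i(w,z)=[\operatorname{rk}(\xi\wedge\psi_i)<r]$.

**Share$_i$.** Apply Definition 4.1 in $T_i$ to
$$\alpha=A_i\wedge\xi,\qquad\beta=B_i\wedge\lambda_i,\qquad\chi=\xi\wedge\psi_i.$$
This gives $\Sigma_i$-terms $v_i(w)$ and finitely many $r$-small formulae $\xi_{ij}(w,u,y)$, with $u$ fresh.

**Interpolate$_i$.** Compute a $T_i$-interpolant $J_i(w)$ for the pair
$$A_i\wedge\xi\wedge\bigwedge_j\neg\xi_{ij}(w,v_i(w),y),\qquad B_i\wedge\lambda_i.$$

**Recurse$_i$.** Compute $K_{ij}(w,u)=\mathsf{Int}(\xi_{ij},r)$ for every $j$.

The result is
$$\bigwedge_{i=1,2}\Big(J_i(w)\vee\bigvee_j K_{ij}(w,v_i(w))\Big).\tag{3}$$

The Split step uses the idea behind Littlestone's standard optimal algorithm [10]: of the two parts into which $z$ divides a non-empty set of finite rank, at least one has smaller rank. The theory responsible for that part then supplies new common terms. Rank thus plays the role that the number of local constants plays in the algorithm of [1].

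**Theorem 5.1.** *Let $T_1,T_2$ be rank interpolating components sharing $T_0$. If a purified pair has a stable interface $\psi$, then $\mathsf{Int}(\top,d(\psi)+1)$, started with $w=x$, is an interpolant for it of depth at most $d(\psi)$.*

**Corollary 5.2.** *If $T_0$ is stable, the union of two rank interpolating components sharing $T_0$ has quantifier-free interpolation.*

*Suppose in addition that the signatures are computable, that $T_0$ is decidable, and that in each $T_i$ quantifier-free satisfiability is decidable and quantifier-free equivalents of $\Sigma_0$-formulae are computable. Then an interpolant for any unsatisfiable pair can be computed using only these procedures.*

### 5.3 The algorithm at work

By Theorems 3.3, 4.2 and 5.1, a formula $\psi$ is stable exactly when every purified pair with interface $\psi$, over any two Skolem theories sharing $T_0$, has an interpolant. The depth bound cannot be improved either.

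**Proposition 5.3.** *Let $T_0$ be the theory of infinite sets and let $n\ge1$. There are extensions $T_1,T_2$ of $T_0$ by free symbols, and a purified pair with an interface $\psi$, such that $d(\psi)=n$ and every interpolant has depth at least $n$.*

Since Theorem 5.1 concerns a single formula, it also applies to shared arithmetic.

**Corollary 5.4.** *Let $T_0$ be linear real arithmetic with the constant $1$, linear integer arithmetic with division by constants, or the theory of real closed fields. Let $T_1,T_2$ be strongly sub-amalgamable theories sharing $T_0$. A purified pair has an interpolant whenever it has an interface that is a Boolean combination of:*

- *linear equations (polynomial equations, for real closed fields);*
- *linear congruences (for the integers);*
- *formulae omitting $y$ or $z$.*

## 6 Conclusion and Related Work

One-sorted shared theories fall into three classes. Over stable theories that weakly eliminate imaginaries, the theorem of [1] holds for components without change. Over the remaining stable theories it fails, but interpolation can be recovered by Skolemizing each side. Over unstable theories, some unions cannot be given interpolation by any separate conservative enrichment.

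Combined interpolation for disjoint signatures goes back to Yorsh and Musuvathi [15]. For non-disjoint signatures, Ghilardi and Gianola [5] prove transfer when both theories have amalgams whose shared reducts are of a prescribed kind; over Boolean algebras their condition is superamalgamation. Lipparini [9] shows that, under a compatibility assumption, a union of inductive theories has amalgamation when the two theories can always amalgamate in a way that agrees on the shared language. Sofronie-Stokkermans [13] obtains interpolants in local extensions from terms interpolating the relations of the base theory. These works impose additional conditions on the theories being combined, and they remain applicable over unstable bases. Theorem 3.1 identifies the shared theories over which strong sub-amalgamation of the components is enough, and Theorem 3.2 identifies those over which a suitable condition can always be enforced.

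We prove no bound on the size of interpolants or on running time. For Skolem theories the Share step is explicit, given the witnessing terms. In general our implementation of it is an enumeration.

## Appendix A. Proofs

The proofs in A.2 and A.3 do not use the results of Section 3.

### A.1 Proofs for Section 3

**Proof of Theorem 3.3.** Take a conservative Skolem extension of $T_0$. Its models contain arbitrarily long ladders for $\psi$. By compactness and Ramsey's theorem, one of its models contains a tuple $a$ and a sequence $(b_q,c_q)_{q\in\mathbb Q\setminus\{0\}}$, indiscernible over $a$, such that $\psi(a,b_p,c_q)$ holds iff $p<q$. The substructure generated by these tuples is elementary; this is the Ehrenfeucht–Mostowski construction. Let $N$ be its $\Sigma_0$-reduct, and expand $N$ to $N^+$ by
$$R_1=\{(a,b_q):q<0\},\qquad S_1=\{(a,c_q):q>0\},$$
$$R_2=\{(a,b_q):q>0\},\qquad S_2=\{(a,c_q):q<0\}.$$
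The complete theory $T_i^*$ of $(N,R_i,S_i)$ contains $T_i$. Every conservative extension of $T_i$ is consistent with $T_i^*$. So both assertions follow if we treat arbitrary $T_1',T_2'$ that share $T_0$, extend $T_1,T_2$, and are consistent with $T_1^*,T_2^*$ respectively. Let $\Sigma_i'$ be the signature of $T_i'$.

A finite tuple from $N$ is generated by $a$ and finitely many members of the sequence. By indiscernibility, a $\Sigma_0$-formula with parameters therefore has the same truth value on all $b_q$ with $|q|$ sufficiently small, whatever the sign of $q$. The same holds for the $c_q$. Hence $N^+$ has the following property.

> $(*)$ There is a tuple $a$ satisfying $\exists y\,R_1(a,y)$. For every such $a$, no $\Sigma_0$-formula with parameters is true on all of $R_1(a,\cdot)$ and false on all of $R_2(a,\cdot)$, and none is true on all of $S_1(a,\cdot)$ and false on all of $S_2(a,\cdot)$.

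Property $(*)$ is expressed by a set of first-order sentences.

The common language of $\mathrm{Th}(N^+)$ and $T_1'\cup T_1^*$ is that of the complete theory $T_1^*$, which both contain. By joint consistency, their union is consistent. The same argument then allows us to add $T_2'\cup T_2^*$. We obtain a model $M$ of $T_1'\cup T_2'$ satisfying $(*)$. Choose $a$ in $M$ as in $(*)$.

Let $\Delta_i$ be the elementary diagram of the $\Sigma_i'$-reduct of $M$, and regard $y$ as a tuple of new constants. Suppose that
$$\Delta_1\cup\{R_1(a,y)\}\cup\Delta_2\cup\{R_2(a,y)\}$$
were inconsistent. Craig's theorem would give a $\Sigma_0$-formula with parameters in $M$ that is true on $R_1(a,M)$ and false on $R_2(a,M)$, contradicting $(*)$. So $M$ has an extension $M_A\models T_1'\cup T_2'$ in which $R_1(a,y)\wedge R_2(a,y)$ has a solution. Likewise it has an extension $M_B\models T_1'\cup T_2'$ in which $S_1(a,z)\wedge S_2(a,z)$ has a solution.

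An interpolant $I(x)$ would be true of $a$ in $M_A$ and false of $a$ in $M_B$. Since $I$ is quantifier-free, both truth values equal its truth value in $M$. This is a contradiction. ∎

**Proof of Proposition 3.4.** Let $D=\varphi(d,N)$ witness the failure of weak elimination. Then $D\ne\emptyset$, since the empty set is definable without parameters. For each $\theta$ and $k$, the statement that exactly $k$ tuples $e$ satisfy $\theta(e,N)=\varphi(d,N)$ is a first-order property of $d$. So we may pass to an elementary extension, and assume that $N$ is $\kappa$-saturated and strongly $\kappa$-homogeneous for some $\kappa>|\Sigma_0|+\aleph_0$. Interpret a new predicate $P$ as $D$. Let $C$ be the algebraic closure of $\emptyset$ in $(N,D)$, so that $|C|<\kappa$.

*An automorphism moving $D$.* Suppose that $D=\theta(e,N)$ for a $\Sigma_0$-formula $\theta$ and a tuple $e$ from $C$. Choose a $\Sigma_0\cup\{P\}$-formula $\gamma(u)$ with finitely many solutions, among them $e$. Let $\gamma^*(u)$ result from replacing each atom $P(t)$ in $\gamma$ by $\theta(u,t)$, renaming bound variables as necessary. Then $\theta(u,y)\wedge\gamma^*(u)$ defines $D$ for $u=e$. If it defines $D$ for $u=e'$, then $\gamma^*(e')$ holds because $D\neq\emptyset$. Hence $\theta(e',N)=D$, and so $\gamma(e')$ holds. There are therefore only finitely many such $e'$, contrary to the choice of $D$.

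Thus $D$ is not $\Sigma_0$-definable over $C$. By saturation and homogeneity, some $\Sigma_0$-automorphism $\sigma$ of $N$ fixes $C$ pointwise and satisfies $\sigma(D)\ne D$.

*The component.* Let $S=\mathrm{Th}(N,D)$. Obtain $T_1$ from $S$ by adding the following symbols and axioms, where $s$ is a single variable.

- For every formula of $S$, add a predicate defined by that formula.
- For every formula $\eta(u,s)$ of $S$ with $u$ non-empty, and every $k\geq 1$ with $S\vdash\forall u\,\exists^{\le k}s\,\eta$, add functions $f_1,\dots,f_k$ and the axiom $\eta(u,s)\to\bigvee_j s=f_j(u)$.
- For every formula $\eta(s)$ of $S$ with exactly $k$ solutions, $1\le k<\omega$, add $k$ constants and the corresponding axiom.

The new predicates make $T_1$ a component.

To see that $T_1$ is strongly sub-amalgamable, let $M_1,M_2\models T_1$ have a common substructure $E$. Consider their reducts to the language of $S$. They are elementarily equivalent over $E$, because of the new predicates. In each of them $E$ is algebraically closed, because of the new functions and constants. Structures that are elementarily equivalent over an algebraically closed set have elementary embeddings into a common structure, agreeing on that set, whose images meet exactly in it [7, Theorem 6.4.5].

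Expand this common structure as follows. Interpret the new predicates by their definitions. Interpret the constants, and the functions on tuples from $M_i$, as in $M_i$. This is consistent on $E$. The axioms hold on such tuples, since a finite definable set does not grow in an elementary extension. On all other tuples, let the functions list the solutions. This gives the required amalgam.

*The counterexample.* Expand $(N,D)$ to a model $N_1$ of $T_1$ in which each $f_j(u)$ is a solution of its formula if there is one, and is the first entry of $u$ otherwise. Then $C$ is a substructure of $N_1$. Let $T_2$ be a copy of $T_1$ with all symbols outside $\Sigma_0$ renamed.

Expand $N_1$ to models $N'$ and $N''$ of $T_1\cup T_2$. In $N'$, interpret each copied symbol as the original. In $N''$, interpret it as the image of the original under $\sigma$. Since $\sigma$ fixes $C$ pointwise, the two models induce the same substructure on $C$. So they satisfy the same ground formulae.

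Let $P_1,P_2$ be the two copies of $P$, and let $Q_i(u)$ be the predicate of $T_i$ defined by $\forall y\,(P_i(y)\leftrightarrow\varphi(u,y))$. The formulae
$$Q_1(u)\wedge Q_2(u)\qquad\text{and}\qquad\neg(P_1(y)\leftrightarrow P_2(y))$$
are jointly unsatisfiable and have no common variables. The first has a solution in $N'$ and the second has one in $N''$. An interpolant would be a ground formula distinguishing these models, so none exists. ∎

**Proof of Theorem 3.1.** The implication $1\Rightarrow2$ follows from Theorem 4.2 and Corollary 5.2, and $3\Rightarrow2$ is (F1).

For $2\Rightarrow3$, add a fresh unary predicate to $T_2$. The result is a component. It is still strongly sub-amalgamable, since interpretations of the predicate that agree on the common substructure extend to a strong amalgam. By condition 2, the union $T_1\cup T_2$ has quantifier-free interpolation both with and without the predicate. Now apply (F2).

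For $2\Rightarrow1$, Proposition 3.4 gives weak elimination of imaginaries. If $T_0$ were unstable, we could apply Theorem 3.3 to conservative Skolem extensions with disjoint sets of new symbols. These are components, and they are strongly sub-amalgamable by (F3). This contradicts condition 2. ∎

**Proof of Theorem 3.2.** Skolem theories extending $T_0$ are components, so $1\Rightarrow2$ follows from Theorem 4.2 and Corollary 5.2. For $2\Rightarrow3$, Skolemize the two theories with disjoint sets of new symbols. Theorem 3.3 gives $3\Rightarrow1$. ∎

### A.2 Proofs for Section 4

The first lemma is a variant of the usual construction of homogeneous models.

**Lemma A.1.** *Let $T$ be strongly sub-amalgamable, and let $C$ be a substructure of $M\models T$. There is a chain $M=M_0\subseteq M_1\subseteq\cdots$ of models of $T$, with union $U$, such that every element of $U\setminus C$ has an infinite orbit under the group $G$ of automorphisms of $U$ fixing $C$ pointwise.*

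*Proof.* By a *partial isomorphism* we mean an isomorphism between substructures containing $C$ that is the identity on $C$.

Let $f$ be a partial isomorphism of a model $N$ of $T$. Amalgamating two copies of $N$ along $f$ extends $f$ to an embedding of $N$ into a larger model. Doing the same for the inverse of this embedding, we extend $f$ to a partial isomorphism whose domain and range contain $N$.

These steps can be iterated transfinitely. At limit stages, the union of the chain satisfies the universal consequences of $T$, and so embeds into a model of $T$. We can therefore choose $M_{n+1}\supseteq M_n$ such that:

- (i) every partial isomorphism of $M_n$ extends to one of $M_{n+1}$ whose domain and range contain $M_n$;
- (ii) some embedding $h_n:M_n\to M_{n+1}$ fixes $C$ pointwise and satisfies $h_n(M_n)\cap M_n=C$.

Condition (ii) comes from a strong amalgam of two copies of $M_n$ over $C$. Repeated use of (i) extends each $h_n$ to a member of $G$. If $e\in M_k\setminus C$, then $h_n(e)\in M_{n+1}\setminus M_n$ for every $n\ge k$. So the orbit of $e$ is infinite. ∎

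If $T$ is a component, the inclusions in this chain are elementary for $\Sigma_0$. Hence $U\models T_0$. Moreover, quantifier-free formulae and $\Sigma_0$-formulae have the same truth values in $U$ as in any $M_n$ containing their arguments. In particular, $T$-entailments between such formulae hold in $U$.

The next lemma uses two classical arguments of local stability theory [11, 12], which we include for completeness.

**Lemma A.2.** *In the situation of Lemma A.1, suppose that $T$ is a component and that $T_0$ weakly eliminates imaginaries. Let $\chi(w,y,z)$ be a stable $\Sigma_0$-formula, let $a$ be a tuple from $C$, and let $c\in U^z$. There is a set $D\subseteq U^y$, $\Sigma_0$-definable with parameters from $C$, such that for every finite $F\subseteq U^y$ some $g\in G$ satisfies*
$$D\cap F=\chi(a,U,g(c))\cap F.\tag{4}$$

*Proof.* Give the power set of $U^y$ the product topology, and let $\mathcal F$ be the closure of $\{\chi(a,U,g(c)):g\in G\}$. This is a non-empty compact space on which $G$ acts by homeomorphisms. Every $D\in\mathcal F$ has the approximation property (4). It remains to find a member of $\mathcal F$ that is definable over $C$.

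Let $\operatorname{rk}^*$ be the rank of subsets of $U^z$ with respect to $\chi(a,y,z)$, with the roles of $y$ and $z$ exchanged. It is bounded by (F4). For $D\in\mathcal F$ and finite $F\subseteq U^y$, put
$$Z(D,F)=\{c'\in U^z:\chi(a,U,c')\cap F=D\cap F\}.$$
This set is non-empty, and it is $\Sigma_0$-definable with parameters.

*Some member of $\mathcal F$ has a finite orbit.* Suppose that a non-empty subspace $\mathcal P\subseteq\mathcal F$ has no isolated point. Given $D\in\mathcal P$ and a finite $F$, there is $D'\in\mathcal P$ that agrees with $D$ on $F$ and differs from it at some $b$. Then $\chi(a,b,z)$ divides $Z(D,F)$ into $Z(D,F\cup\{b\})$ and $Z(D',F\cup\{b\})$. By induction on $n$, all sets $Z(D,F)$ with $D\in\mathcal P$ have rank at least $n$, for every $n$. This is impossible.

So the Cantor–Bendixson derivatives of $\mathcal F$ eventually become empty. By compactness there is a last non-empty derivative. It is compact and discrete, hence finite, and it is invariant under $G$. Let $D$ be one of its members.

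*$D$ is definable with parameters.* Choose $F$ such that $k=\operatorname{rk}^*Z(D,F)$ is minimal. Each $b\in U^y$ divides $Z(D,F)$ into two parts. The part $Z(D,F\cup\{b\})$ has rank at least $k$ by minimality, so the other part has rank less than $k$. Therefore
$$b\in D\iff\operatorname{rk}^*\big(Z(D,F)\cap\chi(a,b,U)\big)\ge k.$$
The right-hand side is a $\Sigma_0$-condition on $b$, with parameters.

*The parameters can be taken in $C$.* By weak elimination of imaginaries, there is a $\Sigma_0$-formula $\theta$ such that $E=\{e:\theta(e,U)=D\}$ is finite and non-empty. For $g\in G$, the set $g(E)=\{e:\theta(e,U)=g(D)\}$ depends only on $g(D)$. Since $D$ has a finite orbit, so does every tuple $e\in E$, and so does every entry of $e$. By Lemma A.1, these entries lie in $C$. ∎

**Proof of Theorem 4.2.** In both cases $T$ has quantifier-free interpolation, by (F1) and (F3). Assume (1).

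In case 2, choose tuples of terms $t_1(w),\dots,t_m(w)$ with $\beta(w,z)\vdash_T\bigvee_j\beta(w,t_j(w))$. Let $v$ be their juxtaposition, split $u$ into corresponding blocks $u_j$, and put
$$\xi_j(w,u,y)=\chi(w,y,u_j)\wedge[\operatorname{rk}\chi(w,y,u_j)<r].$$
Each $\xi_j$ is $r$-small. Substituting $t_j(w)$ for $z$ in (1) gives (2).

In case 1, suppose that (2) fails for all choices. Finitely many tuples of terms can be juxtaposed into one. So by compactness there are $M\models T$ and tuples $a,b,c$ such that $\alpha(a,b)$ and $\beta(a,c)$ hold, and
$$M\models\neg\xi(a,v(a),b)\quad\text{for all $r$-small $\xi$ and all tuples of terms $v$.}\tag{5}$$
Let $C$ be the substructure generated by $a$. Take $U$, $G$ and $D$ from Lemmas A.1 and A.2. Then $D=\theta(v(a),U)$ for a $\Sigma_0$-formula $\theta(u,y)$ and a tuple of terms $v$.

For every $g\in G$ we have $U\models\beta(a,g(c))$. By (1), the set $\chi(a,U,g(c))$ therefore contains $b$ and has rank less than $r$. Applying (4) with $F=\{b\}$ gives $b\in D$. Applying (4) to a finite $F\subseteq D$ shows that $F$ is contained in a set of rank less than $r$. Since this holds for every finite subset of $D$, we get $\operatorname{rk}D<r$.

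Thus the $r$-small formula
$$\xi(w,u,y)=\theta(u,y)\wedge[\operatorname{rk}\theta(u,y)<r]$$
holds of $(a,v(a),b)$ in $U$, and hence in $M$. This contradicts (5). ∎

### A.3 Proofs for Section 5

**Proof of Theorem 5.1.** We show by induction that, for every $r$-small $\xi(w,y)$, the procedure $\mathsf{Int}(\xi,r)$ can be carried out and returns a quantifier-free $I(w)$ such that
$$A\wedge\xi\vdash_T I,\qquad I\wedge B\vdash_T\bot.$$
We also show that $I$ has depth at most $r-1$ when $r\geq 1$.

For $r=0$, the formula $\xi$ is unsatisfiable, so $\bot$ is correct. Now let $\xi$ be $(r+1)$-small.

*The steps are possible.* The formula $\xi\wedge\psi_i$ is stable, because $\psi$ is stable and $\xi$ omits $z$. The first entailment in (1) holds because $\psi$ is an interface. The second holds by the definition of $\lambda_i$. So Share$_i$ applies. By (2), the pair in Interpolate$_i$ is $T_i$-unsatisfiable, and its common variables are among $w$.

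*$A\wedge\xi$ entails (3).* Fix $i$ and a solution of $A\wedge\xi$ in a model of $T$. If all the formulae $\xi_{ij}(w,v_i(w),y)$ are false, then $J_i(w)$ holds. If one of them is true, then $K_{ij}(w,v_i(w))$ holds by the induction hypothesis.

*(3) is inconsistent with $B$.* If $\lambda_1$ and $\lambda_2$ were both false, then $\psi(x,y,z)$ would divide the set defined by $\xi$ into two parts of rank at least $r$. This is impossible, since $\xi$ is $(r+1)$-small. So in every solution of $B$ some $\lambda_i$ holds. For this $i$, the formula $J_i$ is false. All the $K_{ij}(w,v_i(w))$ are false by the induction hypothesis, because $u$ does not occur in $B$. Hence the $i$-th conjunct of (3) is false.

*Depth.* The formulae $J_i$ have depth $0$. If $r=0$, all $K_{ij}$ are $\bot$. Otherwise they have depth at most $r-1$, and substituting the $\Sigma_i$-terms $v_i(w)$ raises every level by at most one. So (3) has depth at most $r$.

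Since $\top$ is $(d(\psi)+1)$-small, the theorem follows. ∎

**Proof of Corollary 5.2.** Every unsatisfiable purified pair has an interface, which is stable because $T_0$ is. Theorem 5.1 and the reduction in Section 5.1 give the first assertion.

Under the additional assumptions, smallness is decidable in $T_0$, and each entailment required in a single $T_i$ is decidable. So an interface, the terms and formulae of the Share step, and the interpolants $J_i$ can all be found by enumerating candidates. Each search terminates, because we have shown that the object sought exists. Finally, $d(\psi)$ is the least $d$ for which $\top$ is $(d+1)$-small. ∎

**Proof of Proposition 5.3.** Take unary functions $f_1,\dots,f_n$, with $f_k\in\Sigma_1$ for odd $k$ and $f_k\in\Sigma_2$ for even $k$. Put a unary predicate $P$ in the signature that does not contain $f_n$. Both components are strongly sub-amalgamable, and so rank interpolating by Theorem 4.2. Writing $y_0$ and $z_0$ for the single variable $x$, let
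$$A=\bigwedge_{k=1}^n y_k=f_k(y_{k-1})\ \wedge\ P(y_n),\qquad B=\bigwedge_{k=1}^n z_k=f_k(z_{k-1})\ \wedge\ \neg P(z_n).$$

Let $\ell$ be the length of the longest common prefix of $(y_1,\dots,y_n)$ and $(z_1,\dots,z_n)$. The literals containing $f_k$ exclude $\ell=k-1$, and those containing $P$ exclude $\ell=n$. So the formula $\psi$ saying that $\ell$ is odd is an interface.

We claim that a set $X$ of tuples with a common prefix of length $k$ has rank at most $n-k$. This is clear for $k=n$. Let $k<n$ and fix a value of $z$. If this value does not extend the prefix, then $\psi$ is constant on $X$. If it does, then one of the two parts of $X$ consists only of tuples with $\ell>k$, and these have a common prefix of length $k+1$. The claim follows by downward induction. Hence $d(\psi)\le n$.

Consider the term algebra generated by $x$, and let $t=f_n(\cdots f_1(x)\cdots)$. With $x$ interpreted by itself, $A$ has a solution if $P=\{t\}$, and $B$ has a solution if $P=\emptyset$. An interpolant distinguishes these two structures, so it contains the atom $P(t)$. This atom comes from a formula $\varphi(s)$ in which $\varphi$ does not contain $f_n$. So $t$ is one of the terms $s$. The symbols of $t$ alternate between the two signatures, so $t$ has level exactly $n$. Every interpolant thus has depth at least $n$, and Theorem 5.1 gives $d(\psi)=n$. ∎

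**Proof of Corollary 5.4.** The three theories eliminate quantifiers, so $T_1,T_2$ are components.

In each of the three theories one can definably select a member of every non-empty definable set, in a way that depends only on the set. For the two real theories, see [3, Ch. 6, §1]. For the integers, take the least member in a definable well-ordering of $\mathbb Z^k$. Let $D$ be a non-empty set defined by an instance of $\varphi(u,y)$. Conjoin to $\varphi$ the condition that $u$ is the selected member of the set of all parameters defining the same set as $u$. The resulting formula defines $D$ for exactly one parameter. So $T_0$ weakly eliminates imaginaries, and $T_1,T_2$ are rank interpolating by Theorem 4.2.

For fixed $x$, a linear equation or congruence says that a function of $y$ equals a function of $z$, so it has no ladder of length $3$. A ladder for a polynomial equation in a real closed field is also a ladder in its algebraic closure, and the theory of algebraically closed fields is stable. The interface is therefore stable, and Theorem 5.1 applies. ∎
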